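\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{^\star}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Short Convergence Proofs for Data-free Quantization and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can be compressed without its training data by training the compact
copy against an adversarial generator. Zhu et al.\ support this method with two
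theorems on alternating gradient descent ascent: a sublinear error bound for
quantization, and linear convergence under a two-sided Polyak--\L ojasiewicz
condition for pruning. We give short, self-contained proofs of both, with one
lemma each. The proof of linear convergence never differentiates the max
function. It replaces the usual Danskin-type machinery by one inequality on how
the inner optimality gap changes with the outer variable. Neither theorem is true
exactly as printed. The pruning bound can fail at the initial point, and we prove
it at every later iterate with a better constant. One prefactor in the
quantization bound is too small by a factor of about two, and we prove the bound
with the optimal prefactor.
\end{abstract}

\section{Introduction}

Quantization and pruning make large networks cheap enough for small devices, but
they normally need the training set. Zhu, Xu, Shafahi, Shu, Ghiasi and
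Goldstein~\cite{zhu} remove this requirement by solving a minimax problem between
the compact network and a generator of synthetic inputs. Their analysis consists
of two convergence theorems, Theorems 4.1 and 4.5 of~\cite{zhu}. Our versions
carry the same numbers.

The deeper of the two is linear convergence for nonconvex-nonconcave objectives
under a two-sided Polyak--\L ojasiewicz (PL) condition. Its proof follows Yang,
Kiyavash and He~\cite{yang}, and treats the outer step as an inexact gradient
step on $h(x)=\max_y\F(x,y)$. For this one must show that the possibly non-unique
maximizers move in a Lipschitz way, that $h$ is differentiable with a
Danskin-type gradient, that this gradient is Lipschitz, and that $h$ inherits the
PL condition. A two-parameter contraction estimate then has to be tuned. We show
that all of these steps can be omitted. The outer step is an exact gradient step
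on $\F(\cdot,y)$, and it is enough to bound the harm it does to the inner gap
$h-\F$.

\subsection*{Contributions}
\begin{itemize}
\item For pruning, we prove linear convergence with the step sizes, potential and
rate of~\cite{zhu}. One elementary inequality, Lemma~\ref{lem:gap}, gives both
the contraction of the potential and the bound on the gradients. The resulting
constant is smaller than the printed one for every $k\ge1$.
\item For quantization, we apply one regret estimate to each player. Measuring
the distance from the full-precision buffer to a ball around the optimum lets us
work under the stated hypotheses, which bound only the quantized iterates.
\item We give counterexamples to the two printed claims that we change: the case
$k=0$ of the pruning bound, and the prefactor of the middle term in the
quantization bound.
\end{itemize}
The proofs use only the descent lemma and basic facts about convexity.

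\section{Related Works}

\paragraph{Minimax Optimization under PL Conditions}
The potential and contraction rate in Theorem~\ref{thm:prune} are due to Yang,
Kiyavash and He~\cite[Theorem 3.2]{yang}. Their proof rests on the smoothness of
$h$, from Nouiehed et al.~\cite{nouiehed}, and on quadratic growth, from Karimi,
Nutini and Schmidt~\cite{karimi}. The argument closest to ours is Doan's
continuous-time analysis under a one-sided PL condition~\cite[Section 3.2]{doan}.
It also builds its Lyapunov function from $\F$ and $h-\F$, but it differentiates
$h-\F$ using the Danskin-type lemma. Lemma~\ref{lem:gap} is a finite-difference
substitute for that step. Weak duality is the usual way to pass the PL condition
to $h$~\cite{yang,doan}; we apply it at the current iterate instead of at a
maximizer. Later work treats simultaneous updates and variance
reduction~\cite{chen}, algorithms designed from computable Lyapunov
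functions~\cite{rankawat}, and lower bounds on the ratio of the step
sizes~\cite{ha}. We know of no earlier proof of this convergence theorem that
avoids the differentiability of $h$.

\paragraph{Error Bounds and Perturbation}
Both devices inside Lemma~\ref{lem:gap} are classical. Finding a nearby optimum
by minimizing a function plus a multiple of the distance is the idea of Ekeland's
principle~\cite{ekeland}; see~\cite[Lemma 2.5]{dil}. Liao, Ding and
Zheng~\cite{liao} apply it to the square root of a PL function, as we do.
Comparing two optimization problems through the Lipschitz constant of their
difference is standard in perturbation analysis~\cite{bonnans}; see
also~\cite[Lemma B.6]{mairal}. Our contribution is the observation that the
resulting inequality is all the convergence theorem needs.

\paragraph{Quantized Training}
The quantized scheme is a minimax form of BinaryConnect~\cite{bc}, for which Li
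et al.~\cite{li} proved convergence up to an error floor. The bound
in~\cite{zhu} has the shape of the unquantized bound of Yadav et
al.~\cite{yadav}. Like those proofs, ours is built on the standard telescoping
estimate for gradient descent~\cite{zinkevich}. Here we shorten and repair the
known argument, and do not claim a new method.

\section{Data-free Quantization and Pruning}

In~\cite{zhu}, a student network with weights $x$ learns to imitate a fixed
teacher, while a generator with weights $y$ looks for inputs on which the two
disagree. Training alternates a descent step and an ascent step for
\[
\min_{x\in\R^d}\ \max_{y\in\R^{d'}}\ \F(x,y).
\]
For quantization, gradients are evaluated at rounded weights and accumulated in a
full-precision buffer. For pruning, a sparsity penalty is included in $\F$. The
theorems concern an abstract differentiable $\F$, so no further detail of the
networks is needed.

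All norms are Euclidean. The \emph{descent lemma} states that if $\nabla\phi$ is
$L$-Lipschitz, then
$\phi(u+v)\le\phi(u)+\ip{\nabla\phi(u)}{v}+\frac L2\|v\|^2$.

\section{Convergence analysis}

We state the two theorems and compare each with its printed form. Complete proofs
are in Appendices~\ref{app:quant} and~\ref{app:prune}.

\subsection{Data-free Quantization}

Starting from $\hat x_1$, $x_1=\Q(\hat x_1)$ and $y_1$, the iteration is
\begin{equation}\label{eq:quant}
\hat x_{k+1}=\hat x_k-\alpha_k g_x(x_k,y_k),\qquad
x_{k+1}=\Q(\hat x_{k+1}),\qquad
y_{k+1}=y_k+\beta_k g_y(x_{k+1},y_k).
\end{equation}
Each stochastic gradient is unbiased given everything drawn before it. The
quantizer in~\cite{zhu} is $\Q=\delta\operatorname{sign}$, and the grain $\Delta$
is specified there only through the bound $\|x_k-\hat x_k\|\le\sqrt d\,\Delta$.
We take this bound, along the trajectory, as the definition of $\Delta$. We use
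nothing else about $\Q$.

Fix a saddle point $(x\opt,y\opt)$, and set
\[
P(x,y)=\F(x,y\opt)-\F(x\opt,y),\qquad
\Gamma=\sup_y\|\nabla_x\F(x\opt,y)\|.
\]
The setting of~\cite{zhu} includes the identity $\nabla_x\F(x\opt,y)=0$, stated
just before its Theorem 4.1, so there $\Gamma=0$. This identity does not hold at
every saddle point, and we therefore keep $\Gamma$ in the bound.

\begin{theorem}\label{thm:quant}
Let $\F$ be convex in $x$ and concave in $y$. As functions of $x$, uniformly in
$y$, let $\F$, $\nabla_x\F$ and $\nabla_y\F$ be Lipschitz with constants $L$,
$L_x$ and $L_y$. Run~\eqref{eq:quant} with $\alpha_k=C_\alpha/\sqrt k$ and
$\beta_k=C_\beta/\sqrt k$, and assume that at every step
\[
\E\|g_x\|^2\le G_x^2,\quad \E\|g_y\|^2\le G_y^2,\quad
\E\|x_k-x\opt\|^2\le D_x^2,\quad \E\|y_k-y\opt\|^2\le D_y^2 .
\]
Then the averages $\bar x^l,\bar y^l$ of the first $l$ iterates satisfy
\begin{equation}\label{eq:qbound}
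\begin{split}
\E P(\bar x^l,\bar y^l)\le{}&
\frac1{2\sqrt l}\Big(\frac{D_x^2}{C_\alpha}+\frac{D_y^2}{C_\beta}\Big)
+\frac1{\sqrt l}\big(C_\alpha G_x^2+C_\alpha L_yG_x^2+C_\alpha L_yD_y^2
+C_\beta G_y^2\big)\\
&+(L_xD_x+2\Gamma+2L_yD_y)\sqrt d\,\Delta .
\end{split}
\end{equation}
\end{theorem}

The first term is the printed one. The second has prefactor $1/\sqrt l$
where~\cite{zhu} has $\sqrt{l+1}/(2l)$. The smaller value comes from the
inequality $\sum_{k\le l}k^{-1/2}\le\sqrt{l+1}$, which fails for $l\ge3$.
Proposition~\ref{prop:sharp} shows that the printed bound itself is false and
that our prefactor is optimal.

The third term has $2\Gamma$ where~\cite{zhu} has $LD_x$. In the setting
of~\cite{zhu} it is therefore at most the printed term. For a general saddle
point we have $\Gamma\le L$, so the same is true whenever $D_x\ge2$. We do not
claim the printed term when $2\Gamma>LD_x$, a case that the identity above
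excludes. (The Lipschitz estimate from which~\cite{zhu} obtains
$LD_x\sqrt d\,\Delta$ actually yields $L\sqrt d\,\Delta$.)

\subsection{Data-free Pruning}

Here the gradients are exact, and for $k\ge0$
\begin{equation}\label{eq:prune}
x_{k+1}=x_k-\alpha\nabla_x\F(x_k,y_k),\qquad
y_{k+1}=y_k+\beta\nabla_y\F(x_{k+1},y_k).
\end{equation}
The letter $L$ now denotes a smoothness constant.

\begin{assumption}[Smoothness]\label{as:smooth}
Between any two points $(x,y)$ and $(x',y')$, each of $\nabla_x\F$ and
$\nabla_y\F$ changes in norm by at most $L(\|x-x'\|+\|y-y'\|)$.
\end{assumption}

\begin{assumption}[Inner optima]\label{as:opt}
For every $y$ the minimum of $\F(\cdot,y)$ is attained, and for every $x$ the
maximum of $\F(x,\cdot)$ is attained.
\end{assumption}

\begin{assumption}[Two-sided PL condition]\label{as:pl}
There are $\mu_1,\mu_2\in(0,L]$ such that, for all $x$ and $y$,
\begin{align*}
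\|\nabla_x\F(x,y)\|^2&\ge2\mu_1\big[\F(x,y)-\min_{x'}\F(x',y)\big],\\
\|\nabla_y\F(x,y)\|^2&\ge2\mu_2\big[\max_{y'}\F(x,y')-\F(x,y)\big].
\end{align*}
\end{assumption}

The normalization $\mu_1,\mu_2\le L$ is also used in~\cite{zhu}. It follows from
the descent lemma unless $\F$ is independent of one of its variables. We do not
need the further assumption in~\cite{zhu} that a stationary point exists.

Let $h(x)=\max_y\F(x,y)$ and $h\opt=\inf_xh(x)$. Define
\[
a(x)=h(x)-h\opt\ge0,\qquad b(x,y)=h(x)-\F(x,y)\ge0,\qquad
P_k=a(x_k)+\tfrac1{10}b(x_k,y_k).
\]

\begin{theorem}[Linear convergence]\label{thm:prune}
Under Assumptions \ref{as:smooth}--\ref{as:pl}, run~\eqref{eq:prune} with
$\alpha=\mu_2^2/(18L^3)$ and $\beta=1/L$. Then, for every $k\ge1$,
\begin{equation}\label{eq:pbound}
\|\nabla_x\F(x_k,y_k)\|^2+\|\nabla_y\F(x_k,y_k)\|^2
\le\frac{38L^2}{\mu_2}\,P_0\Big(1-\frac{\mu_1\mu_2^2}{36L^3}\Big)^k .
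\end{equation}
For $k=0$ the same holds with $28+20\mu_2/L\le48$ in place of $38$.
\end{theorem}

The constant printed in~\cite{zhu} is
$M=\max\{2L_h^2/\mu_1,\ 40L^2/\mu_2\}$, where $L_h=L+L^2/(2\mu_2)$. Thus
\eqref{eq:pbound} implies the printed bound for all $k\ge1$, and also for $k=0$
when $\mu_2\le3L/5$. At $k=0$ the printed bound is false in general; see
Section~\ref{sec:kzero}.

The proof starts by writing the potential as $(\F-h\opt)+\frac{11}{10}b$. The
descent step lowers the first part by nearly $\alpha\|\nabla_x\F\|^2$.
Lemma~\ref{lem:gap} shows that it raises $b$ by at most
$\frac12\alpha\|\nabla_x\F\|^2$ plus a small fraction of $b$. The ascent step
then removes that fraction.

\section{Conclusion}

Each convergence theorem for data-free compression follows from one short lemma,
once its false constant is corrected. For linear convergence, the only property
of the max function that matters is a bound on the change in the inner gap.
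The smoothness and PL property of the max function, and the stability of its
maximizers, play no role.

\appendix

\section{Proofs for Data-free Quantization}\label{app:quant}

\subsection{Key Lemma}

\begin{lemma}[Regret against a set]\label{lem:regret}
Let $u_{k+1}=u_k-\eta_kg_k$ with $\eta_k=C/\sqrt k$. Let $p_k$ be the projection
of $u_k$ onto a fixed nonempty closed convex set, and put $w_k=u_k-p_k$. If
$\E\|g_k\|^2\le G^2$ and $\E\|w_k\|^2\le D^2$ for all $k$, then
\[
\frac1l\sum_{k=1}^l\E\ip{g_k}{w_k}\le\frac{D^2}{2C\sqrt l}+\frac{CG^2}{\sqrt l}.
\]
\end{lemma}

\begin{proof}
We have $\|w_{k+1}\|\le\|u_{k+1}-p_k\|=\|w_k-\eta_kg_k\|$. Squaring gives
\[
2\ip{g_k}{w_k}\le\eta_k^{-1}\big(\|w_k\|^2-\|w_{k+1}\|^2\big)+\eta_k\|g_k\|^2 .
\]
Take expectations and sum. Since $\eta_k^{-1}$ increases, summation by parts
bounds the total of the first terms by $D^2/\eta_l$. The total of the second
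terms is at most $G^2\sum_{k\le l}\eta_k\le2CG^2\sqrt l$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Write $\eps=\sqrt d\,\Delta$, and let $B$ be the closed ball of radius $\eps$
around $x\opt$. Let $p_k$ be the projection of $\hat x_k$ onto $B$, and split
\[
x_k-x\opt=w_k+e_k,\qquad w_k=\hat x_k-p_k,\qquad
e_k=p_k-(x\opt+\hat x_k-x_k).
\]
The point $x\opt+\hat x_k-x_k$ lies in $B$. Hence $\|e_k\|\le2\eps$, and
$\ip{w_k}{e_k}\ge0$ by the optimality of the projection. It follows that
$\|w_k\|$ and $\|e_k\|$ are both at most $\|x_k-x\opt\|$. In particular,
$\frac12\|e_k\|^2\le\eps\|x_k-x\opt\|$.

Convexity at $x_k$, followed by the descent lemma at $x\opt$, gives
\begin{align*}
\F(x_k,y_k)-\ip{\nabla_x\F(x_k,y_k)}{w_k}
&\le\F(x\opt+e_k,y_k)\\
&\le\F(x\opt,y_k)+2\Gamma\eps+L_x\eps\|x_k-x\opt\|.
\end{align*}
Concavity and the bound $\|x_{k+1}-x_k\|\le2\eps+\alpha_k\|g_x(x_k,y_k)\|$ give
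\begin{align*}
\F(x_k,y\opt)-\F(x_k,y_k)
&\le\ip{\nabla_y\F(x_k,y_k)}{y\opt-y_k}\\
&\le\ip{\nabla_y\F(x_{k+1},y_k)}{y\opt-y_k}
+L_y\big(2\eps+\alpha_k\|g_x(x_k,y_k)\|\big)\|y_k-y\opt\|.
\end{align*}
Add the two inequalities and take expectations. By unbiasedness and
Cauchy--Schwarz,
\begin{align*}
\E P(x_k,y_k)\le{}&\E\ip{g_x(x_k,y_k)}{w_k}
+\E\ip{-g_y(x_{k+1},y_k)}{y_k-y\opt}\\
&+\alpha_kL_yG_xD_y+(L_xD_x+2\Gamma+2L_yD_y)\eps .
\end{align*}
Now average over $k\le l$. Apply Lemma~\ref{lem:regret} to $(\hat x_k)$ with the
set $B$, and to $(y_k)$ with the set $\{y\opt\}$. The third term averages to at
most $2C_\alpha L_yG_xD_y/\sqrt l\le C_\alpha L_y(G_x^2+D_y^2)/\sqrt l$. Since
$P$ is convex, Jensen's inequality gives~\eqref{eq:qbound}.
\end{proof}

\subsection{The Prefactor Is Optimal}

This subsection only justifies the correction, and is not part of the proof
above.

\begin{proposition}\label{prop:sharp}
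Theorem~\ref{thm:quant} is false if the prefactor $1/\sqrt l$ of its second term
is replaced by $c/\sqrt l$ for a constant $c<1$, or by $\sqrt{l+1}/(2l)$. This
holds with exact gradients, for $\Q=\delta\operatorname{sign}$, and with
$\nabla_x\F(x\opt,\cdot)=\nabla_y\F(\cdot,y\opt)=0$.
\end{proposition}

\begin{proof}
Fix $m\ge2$, let $l=2m^2$, and take $\sigma>0$ sufficiently small in terms of
$m$. For $m\le j\le m^2$ put $s_j=\sqrt{2j-1}\,\big((2j)^{-1/2}-\sigma^2\big)$.
These numbers increase with $j$ and lie in $(0,1)$. Define $f$ by $f(0)=0$, with
$f'$ the piecewise linear interpolant of
\[
f'(-j\sigma^2)=-s_j,\qquad f'(0)=0,\qquad
f'(\sigma^2)=f'(2m\sigma)=\sigma,\qquad f'(3m\sigma)=1,
\]
extended by constants. Then $f$ is convex, $|f'|\le1$, and
$f(y)\ge\max\{0,\,y-3m\sigma\}$.

Take $d=d'=1$, $\F(x,y)=-f(y)$, $\hat x_1=x\opt=\delta$, $y\opt=0$ and
$C_\alpha=C_\beta=G_y=1$. We may set $L=L_x=L_y=G_x=D_x=0$. The iteration is
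$y_{k+1}=y_k-f'(y_k)/\sqrt k$. Start it at
$y_1=-m\sigma^2+\sigma\sum_{i=1}^{2m-2}i^{-1/2}$. The first $2m-2$ iterates lie
in $[\sigma^2,2m\sigma]$, and induction then gives
\[
y_{2j-1}=-j\sigma^2,\qquad y_{2j}=(2j)^{-1/2}-(j+1)\sigma^2
\qquad(m\le j\le m^2).
\]
From $k=2m$ on, every step points towards $0$ and has length at most
$(2m)^{-1/2}$. So $D_y=(2m)^{-1/2}$ bounds $|y_k|$ for all $k$.

As $\sigma\to0$, the lower bound $\bar y^l-3m\sigma$ for
$P(\bar x^l,\bar y^l)=f(\bar y^l)$ tends to
\[
\frac1l\sum_{j=m}^{m^2}(2j)^{-1/2}
\ge\frac1l\int_m^{m^2}\frac{dt}{\sqrt{2t}}=\frac{1-m^{-1/2}}{\sqrt l}.
\]
With prefactor $c/\sqrt l$, the claimed upper bound is
$\big(\frac1{4m}+c\big)/\sqrt l$. For $c<1$ this fails once $m$ is large. For the
printed prefactor take $m=9$. Then $c=\frac12\sqrt{1+1/l}<0.51$, while
$\frac23>\frac1{36}+0.51$.
\end{proof}

\section{Proofs for Data-free Pruning}\label{app:prune}

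\subsection{Key Lemma}

\begin{lemma}[Change of the inner gap]\label{lem:gap}
For all $x,x',y$ and all $\theta>0$,
\[
(1-\theta)\,b(x',y)\le b(x,y)+\frac{L^2}{2\theta\mu_2}\|x'-x\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $0<c<\sqrt{\mu_2/2}$ and let $\rho=\sqrt{b(x',\cdot)}$. The function
$\rho(\cdot)+c\|\cdot-y\|$ is continuous and coercive, so it has a minimizer $z$.
If $\rho(z)>0$, then $\rho$ is differentiable at $z$, and minimality forces
$\|\nabla\rho(z)\|\le c$. But the PL condition gives
$\|\nabla\rho(z)\|=\|\nabla_y\F(x',z)\|/(2\rho(z))\ge\sqrt{\mu_2/2}$. Hence
$\rho(z)=0$, that is, $\F(x',z)=h(x')$. Comparing $z$ with $y$ gives
$c\|z-y\|\le\rho(y)$.

We have $\F(x,z)\le h(x)$, and the function $\F(x',\cdot)-\F(x,\cdot)$ has
gradient of norm at most $L\|x'-x\|$. Therefore
\begin{align*}
b(x',y)-b(x,y)
&\le\big[\F(x',z)-\F(x,z)\big]-\big[\F(x',y)-\F(x,y)\big]\\
&\le L\|x'-x\|\,\frac{\rho(y)}c
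\ \le\ \theta\,b(x',y)+\frac{L^2}{4\theta c^2}\|x'-x\|^2 .
\end{align*}
Let $c^2$ tend to $\mu_2/2$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Put $q=\mu_2/L\le1$ and $r=\mu_1\alpha/2=\mu_1\mu_2^2/(36L^3)$. Then
$r\le q/36$ and $L\alpha\le1/18$. Since $\F\le h$, we have
$\min_x\F(x,y)\le h\opt$ for every $y$, and in particular $h\opt$ is finite. Let
\[
V=a+\tfrac1{10}b=(\F-h\opt)+\tfrac{11}{10}b,
\qquad\text{so that } P_k=V(x_k,y_k).
\]

\medskip\noindent\emph{Contraction.}
Write $u=\|\nabla_x\F(x_k,y_k)\|$, $b_k=b(x_k,y_k)$ and $b'=b(x_{k+1},y_k)$. The
PL condition in $x$ and the bound $\min_x\F(x,y_k)\le h\opt$ give
$r[\F(x_k,y_k)-h\opt]\le\frac14\alpha u^2$. The descent lemma gives
$\F(x_{k+1},y_k)\le\F(x_k,y_k)-\frac{35}{36}\alpha u^2$. Together,
\begin{equation}\label{eq:one}
\F(x_{k+1},y_k)-h\opt\le(1-r)\big[\F(x_k,y_k)-h\opt\big]-\tfrac{13}{18}\alpha u^2 .
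\end{equation}
Lemma~\ref{lem:gap} with $\theta=\alpha L^2/\mu_2=q/18$ reads
$(1-\frac q{18})b'\le b_k+\frac12\alpha u^2$. Multiplying by $1-r$ and using
$r\le q/36$, we get
\begin{equation}\label{eq:two}
\big(1-\tfrac q{12}\big)b'\le(1-r)\,b_k+\tfrac12\alpha u^2 .
\end{equation}
Add $\frac{11}{10}$ times~\eqref{eq:two} to~\eqref{eq:one}. The $u^2$ terms can
be dropped because $\frac{11}{20}<\frac{13}{18}$. Since
$\F(x_{k+1},y_k)-h\opt=a(x_{k+1})-b'$, the result is
\[
a(x_{k+1})+\tfrac{1-q}{10}\,b'+\tfrac q{120}\,b'\le(1-r)P_k .
\]
For the ascent step, the descent lemma and the PL condition in $y$ give
\begin{equation}\label{eq:ascent}
b_{k+1}\le b'-\tfrac1{2L}\|\nabla_y\F(x_{k+1},y_k)\|^2\le(1-q)\,b'.
\end{equation}
Hence
\begin{equation}\label{eq:contract}
P_{k+1}+\tfrac q{120}\,b'\le(1-r)P_k ,
\end{equation}
and so $P_k\le(1-r)^kP_0$ for all $k$.

\medskip\noindent\emph{Gradients.}
Put $K=L^2/\mu_2\ge L$. At an arbitrary point $(x,y)$, let
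$u=\|\nabla_x\F(x,y)\|$ and $x'=x-t\nabla_x\F(x,y)$. Lemma~\ref{lem:gap} with
$\theta=1/11$ gives $b(x',y)\le\frac{11}{10}b(x,y)+\frac{121}{20}Kt^2u^2$. With
the descent lemma,
\[
0\le a(x')=\F(x',y)-h\opt+b(x',y)\le V(x,y)-tu^2+7Kt^2u^2 .
\]
The choice $t=1/(14K)$ shows that $u^2\le28KV(x,y)$. Also
$\|\nabla_y\F\|^2\le2Lb=2qKb$, since an ascent step of size $1/L$ lowers $b$ by
at least $\|\nabla_y\F\|^2/(2L)$ and $b$ stays nonnegative. Thus, at every point,
\begin{equation}\label{eq:grad}
\|\nabla_x\F\|^2+\|\nabla_y\F\|^2\le K\,(28V+2qb).
\end{equation}
As $b\le10V$, this proves the claim for $k=0$.

At $(x_{k+1},y_{k+1})$ we use~\eqref{eq:ascent} and $q(1-q)\le\frac14$ to get
\[
2q\,b_{k+1}\le b_{k+1}+q^2b_{k+1}\le10P_{k+1}+\tfrac q4\,b'.
\]
So the right side of~\eqref{eq:grad} is at most
$38K\big(P_{k+1}+\frac q{120}b'\big)$. By~\eqref{eq:contract} this is at most
$38K(1-r)^{k+1}P_0$, which is~\eqref{eq:pbound}.
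\end{proof}

\subsection{The Initial Point}\label{sec:kzero}

Let $\F(x,y)=\frac12x^2+xy-\frac12y^2$. All assumptions of~\cite{zhu} hold with
$L=\mu_1=\mu_2=1$, so $M=40$. Here $a(x)=x^2$ and $b(x,y)=\frac12(y-x)^2$. At
$(x_0,y_0)=(1,21)$ we have $P_0=21$, and
\[
\|\nabla_x\F\|^2+\|\nabla_y\F\|^2=22^2+20^2=884>840=MP_0 .
\]
The printed bound therefore fails at $k=0$. The cause is a cross term omitted
in~\cite{zhu} when $\|\nabla_x\F\|^2$ is split into two squares.

\end{document}
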